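# Optimal designs for interactions of arbitrary order in paired comparison experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $D$-optimal paired comparison designs for $K$ attributes with $v$ levels when all effects of up to $t$ attributes are in the model. The existing argument, carried out for $t\le4$, bounds the number of comparison depths by $t$. We prove that for full profiles every optimal design uses at most four depths whenever $t\le(1-1/v)K-\kappa\sqrt K$, where $\kappa$ depends only on $v$. The threshold $(1-1/v)K$ is sharp: if $t$ exceeds it by $s$, the number of depths has exact order $1+s^2/(K\log(K/s))$. The bound four also holds for partial profiles when $t$ is at most a small fixed fraction of the profile strength.

## 1 Introduction

Paired comparisons measure preferences by asking respondents how much they favour one of two alternatives, each described by $K$ attributes with $v$ levels. Either all attributes are shown (full profiles) or only $S$ of them (partial profiles). By symmetry, finding a $D$-optimal approximate design amounts to deciding in how many attributes the two alternatives should differ. This number is the comparison depth.

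Let $t$ be the largest number of attributes in an interaction. The problem has been treated for one value of $t$ at a time. Main effects need the single depth $S$ (Graßhoff et al., 2004). At most two depths are needed for $t=2$ (van Berkum, 1987; Graßhoff et al., 2003), three for $t=3$ (Nyarko and Schwabe, 2019; Nyarko, 2019a) and four for $t=4$ (Nyarko, 2019b,c). Each bound is the degree of the variance function, so the method gives $t$ depths in general. For $t=S=K$ all $K$ depths are indeed required (Graßhoff et al., 2003, Theorem 4). Yet the designs tabulated by Nyarko (2019c), which are our starting point, use fewer depths than the degree allows.

We determine the order of the number of depths for full profiles and all $t$. It stays bounded up to $t=(1-1/v)K$, and becomes proportional to $K$ once $t/K$ exceeds $1-1/v$ by a fixed amount. We also locate the depths below the threshold, and identify all but a bounded number of them in a range above it.

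The proofs use Krawtchouk polynomials (Delsarte, 1973). The minimum of a single such polynomial is the smallest eigenvalue of a distance graph of the Hamming scheme, studied by Brouwer et al. (2018) and Ning et al. (2026). Here we must minimize a combination of $t$ of them whose coefficients depend on the unknown design. We borrow two ideas. One is Sonin's method for comparing successive extrema (Szegő, 1975, Chapter 7). The other is the result of Kirshner and Samorodnitsky (2021) that a binary Krawtchouk polynomial attains its norm, up to a polynomial factor, before its first zero and between consecutive zeros.

Section 2 recalls the linear model, Section 3 specifies the interactions, and Section 4 states the results. The Appendix contains the proofs.

## 2 General setting

A comparison of alternatives $\mathbf i$ and $\mathbf j$ yields the observation
$$Y(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta+\varepsilon ,$$
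where $\mathbf f$ is known, $\boldsymbol\beta\in\mathbb R^p$ is unknown, and the errors are centred, uncorrelated and of equal variance. An approximate design $\xi$ is a probability measure on the admissible pairs. Its information matrix is
$$\mathbf M(\xi)=\sum\xi(\mathbf i,\mathbf j)(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top,$$
and $\xi$ is $D$-optimal if it maximizes $\det\mathbf M(\xi)$. By Kiefer and Wolfowitz (1960), this holds if and only if the variance function $(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\mathbf M(\xi)^{-1}(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))$ is at most $p$ for all pairs. It then equals $p$ on the support of $\xi$.

The same designs are locally optimal at $\boldsymbol\beta=\mathbf 0$ in the logit choice model (Großmann and Schwabe, 2015).

## 3 Higher-order interactions model

Fix $v\ge2$, put $\theta=1-1/v$, and let $1\le t\le S\le K$. A pair is admissible if both alternatives show the same $S$ attributes, at levels in $\{1,\dots,v\}$. The other attributes have level $0$.

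We use effects coding: $\mathbf f(i)$ is the $i$th unit vector of $\mathbb R^{v-1}$ for $1\le i<v$, $\mathbf f(v)=-\mathbf 1$, and $\mathbf f(0)=\mathbf 0$. The vector $\mathbf f(\mathbf i)$ has one block $\mathbf f(i_{k_1})\otimes\dots\otimes\mathbf f(i_{k_q})$ for every set $k_1<\dots<k_q$ of attributes with $1\le q\le t$. Thus
$$p=\sum_{q=1}^tp_q,\qquad p_q=\binom Kq(v-1)^q .$$
Third-order interactions correspond to $t=4$.

## 4 Optimal designs

Define the Krawtchouk polynomials by $\sum_qP_q^n(x)z^q=(1+(v-1)z)^{n-x}(1-z)^x$, and put
$$m_q^n=P_q^n(0)=\binom nq(v-1)^q,\qquad \varphi_q^n=P_q^n/m_q^n,\qquad \pi_q^n=m_q^n/v^n .$$
The superscript is omitted when $n=S$. Let $\bar\xi_d$ be the uniform design on the pairs of depth $d$, and let $\mathbf M=\frac2{v-1}(\mathbf{Id}+\mathbf 1\mathbf 1^\top)$.

**Lemma 1.** *The matrix $\mathbf M(\bar\xi_d)$ is block diagonal. Every set of $q$ attributes has the block $h_q(d)\mathbf M^{\otimes q}$, where*
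$$h_q(d)=2(\theta/2)^q\,\frac{m_q}{p_q}\,(1-\varphi_q(d)).$$

From now on $\xi^*$ is any $D$-optimal design, not necessarily invariant, and $w_d$ is its total weight on depth $d$. Depth $d$ is *used* if $w_d>0$. Put
$$\psi_q=\sum_dw_d\varphi_q(d),\qquad\lambda_q=\frac1{1-\psi_q}\quad(1\le q\le t),\qquad G(x)=\sum_{q=1}^tp_q\lambda_q\varphi_q(x).$$

**Lemma 2.** *Every used depth minimizes $G$ on $\{0,\dots,S\}$. The minimum, denoted by $-\mu$, is negative, and $\sum_{q=1}^t p_q\lambda_q=p-\mu$.*

We first locate the depths below the threshold. Let
$$\delta(\tau)=\Big(\sqrt{\theta(1-\tau)}-\sqrt{\tau(1-\theta)}\Big)^2 .$$

**Theorem 1.** *Consider a sequence of models with fixed $v$ such that either*

*(a) $t/S\to0$, with $K\ge S$ arbitrary, or*

*(b) $S=K$, $t/K\to\tau>0$ and $(\theta K-t)/\sqrt K\to\infty$.*

*Then eventually the used depths lie in a set of the following form.*

| | (a) | (b) |
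|---|---|---|
| $v=2$, $t$ even | $\{d^*,d^*+1,d_1^*,d_1^*+1\}$ | $\{d^*,d^*+1,d_1^*,d_1^*+1\}$ |
| $v=2$, $t$ odd | $\{d^*,d^*+1,S\}$ | $\{d^*,d^*+1,K\}$ |
| $v\ge3$, $t$ even | $\{d^*,d^*+1,d_1^*,d_1^*+1\}$ | $\{d^*,d^*+1\}$ |
| $v\ge3$, $t$ odd | $\{S\}$ | $\{d^*,d^*+1,K\}$ |

*In (a), $d^*$ and $d_1^*$ are $\theta S+O(\sqrt{tS})$. In (b), $d^*/K\to\delta(\tau)$ and $d_1^*/K\to1-\delta(\tau)$.*

Consequently the bound that Nyarko (2019c) obtained for $t=4$ holds for orders proportional to the number of attributes.

**Theorem 2.** *There are $\epsilon,\kappa>0$, depending only on $v$, such that every $D$-optimal design uses at most four depths if $t\le\epsilon S$, or if $S=K$ and $t\le\theta K-\kappa\sqrt K$.*

Above the threshold the even depths enter one after another.

**Theorem 3.** *There are $\epsilon,\kappa>0$, depending only on $v$, with the following property. Let $S=K$ and $\kappa\sqrt K\le t-\theta K\le\epsilon K$, and put*
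$$d_0=\min\{d\ge1:\ \pi_d\,|P_t^{K-1}(d-1)|\ge1\}.$$
*A depth $1\le d\le d_0-3$ is used if and only if it is even. If $v\ge3$, no depth above $d_0+2$ is used. If $v=2$, no depth strictly between $d_0+2$ and $K-d_0-2$ is used, and for $1\le d\le d_0-3$ the depth $K+1-d$ is used if and only if $d+t$ is even.*

The next theorem covers all full profile models.

**Theorem 4.** *Let $S=K$ and $s=t-\theta K$, and let $N^*$ be the number of depths used by any $D$-optimal design. There are $c,C>0$, depending only on $v$, such that $N^*\le C$ if $s\le0$, and*
$$c\Big(1+\frac{s^2}{K\log(K/s)}\Big)\le N^*\le C\Big(1+\frac{s^2}{K\log(K/s)}\Big)\qquad\text{if }s>0 .$$

Thus, as $K\to\infty$, the number of depths is bounded exactly when $t\le\theta K+O(\sqrt{K\log K})$. It is proportional to $K$ exactly when $\liminf t/K>\theta$.

**Remark.** We have not computed the constants, and we do not claim that four is the least possible bound in Theorem 2. Partial profiles with $t>\epsilon S$ are not covered.

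## APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $v$ unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$, and $\Delta P(x)=P(x+1)-P(x)$.

We use the following standard facts (Szegő, 1975; Levenshtein, 1995). The identities follow from the generating function. For length $n$,
$$\textstyle\sum_x\pi_xP_q(x)P_r(x)=m_q\,1_{\{q=r\}},\qquad\varphi_q(d)=\varphi_d(q),\tag{1}$$
$$(q+1)P_{q+1}(x)=((v-1)n-(v-2)q-vx)P_q(x)-(v-1)(n-q+1)P_{q-1}(x),\tag{2}$$
$$(v-1)(n-x)\Delta P_q(x)-x\Delta P_q(x-1)=-vqP_q(x),\tag{3}$$
$$-(n-x)\Delta P_q(x)=qP_q(x)+(n-q+1)P_{q-1}(x),\tag{4}$$
$$P_q^{n+1}(x+1)=P_q^n(x)-P_{q-1}^n(x).\tag{5}$$
For $v=2$ also $P_q(n-x)=(-1)^qP_q(x)$.

The zeros of $P_k$ are the eigenvalues of the Jacobi matrix with diagonal entries $\theta n-(2\theta-1)q$, $0\le q<k$, and off-diagonal entries $\sqrt{\theta(1-\theta)q(n-q+1)}$, $1\le q<k$. They are simple, lie in $(0,n)$ and interlace with those of $P_{k-1}$. An integer lies strictly between any two of them. To the left of the smallest zero, $P_{k-1}/P_k$ is positive and increasing. If $k/n\to\tau\in(0,\theta]$, the smallest zero is $(\delta(\tau)+o(1))n$.

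We have $\varphi_q(d)=E(1-v)^{-X}$, where $X$ is the size of the intersection of a fixed $q$-subset and a random $d$-subset of $\{1,\dots,S\}$. Maclaurin's inequality gives
$$|\varphi_q(d)|\le E2^{-X}\le(1-q/(2S))^d\qquad(v\ge3).\tag{6}$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), and $|1-2a|\le e^{-2a(1-a)}$ on $[0,1]$. Hence $|E(-1)^X|\le e^{-2\operatorname{Var}X}$, and
$$|\varphi_q(d)|\le e^{-2q(S-q)d(S-d)/S^3},\qquad1-\varphi_q(d)\le2EX=2qd/S\qquad(v=2).\tag{7}$$

### Proof of Lemma 1

Condition on the set of shown attributes and the set of differing attributes. The pairs $(i_k,j_k)$ are then independent, and $\mathbf f(i_k)$ and $\mathbf f(j_k)$ have mean zero. So the off-diagonal blocks vanish.

For a shown attribute, $E\mathbf f(i_k)\mathbf f(i_k)^\top=\theta\mathbf M/2$. The matrix $E\mathbf f(i_k)\mathbf f(j_k)^\top$ is the same if the levels agree, and is multiplied by $(1-v)^{-1}$ if they differ. A given $q$-set is shown with probability $m_q/p_q$, and then $X$ of its attributes differ. Taking expectations gives the formula. ∎

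### Proof of Lemma 2

Averaging $\xi^*$ over permutations of levels and attributes gives $\sum w_d\bar\xi_d$, which is optimal by invariance and concavity. By Lemma 1 its variance function at depth $d$ is
$$\sum p_q\lambda_q(1-\varphi_q(d))=\sum p_q\lambda_q-G(d).$$
The equivalence theorem gives the first and last assertions. By (1), $G$ has mean zero and positive variance under $\pi$, so $\mu>0$. Since $G(0)>0$, we also have $w_0=0$. ∎

### Proof of Theorem 1(a)

For $t=1$ the function $G$ is decreasing, so let $t\ge2$. Put $h=\sqrt{S/t}\to\infty$. Let $k=t-1$ if $v=2$ and $t$ is odd, and $k=t$ otherwise. Write $G=\sum\gamma_qP_q$ with $\gamma_q=\lambda_qp_q/m_q$. The ratio $p_q/m_q$ is nondecreasing in $q$, and $\lambda_q\ge1/2$.

By the form of the Jacobi matrix, there is an interval $J=[\theta S-C_0S/h,\ \theta S+C_0S/h]$ whose middle half contains all zeros of $P_1,\dots,P_t$. To the left of $J$ we have $G>0$. Hence all used depths exceed $S/3$.

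*Step 1: the coefficients.* We claim that
$$\gamma_q\le C^{k-q}\gamma_k\quad(q\le k),\qquad\gamma_t\le C\gamma_k/h^2\quad\text{if }t=k+1.\tag{8}$$
For $v\ge3$, (6) with $q$ and $d$ interchanged gives $\lambda_q\le6$, which suffices.

Let $v=2$. For odd $q$, (7) gives $\varphi_q\le e^{-2/9}$ at integers in $[S/3,2S/3]$, and $\varphi_q<0$ to the right of this interval. So $\lambda_q\asymp1$ for odd $q$. Also by (7),
$$1-\varphi_q(e)\asymp\min(1,qe/S)\qquad(1\le q\le t,\ 0\le e\le2S/3).\tag{9}$$
For even $q$ we have $\varphi_q(d)=\varphi_q(S-d)$, so (9) gives $\lambda_q\le C\lambda_{q+2}$. This proves the first part of (8).

If $t=k+1$, some depth $S-e$ with $e\ge1$ is used, since otherwise $\psi_2=1$. Then
$$0\le G(S)-G(S-e)=\sum(-1)^q\gamma_qm_q(1-\varphi_q(e)).$$
By (9), the first part of (8) and $m_{q-1}/m_q\le C/h^2$, we get $\gamma_tm_t\le C\sum_{q\text{ even}}\gamma_qm_q\le C\gamma_km_k$. This proves the second part.

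*Step 2: $G$ is close to one polynomial.* Put $P=P_k$ and $Z=|P|+h|\Delta P|$. The following estimates hold within distance $1$ of $J$. Identity (4) gives $|P_{k-1}|\le CZ/h$. Identity (2) gives $|P_{q-1}|\le C|P_q|/h+C|P_{q+1}|/h^2$. By induction, and by (2) and (4) again,
$$|P_{k-j}|+h|\Delta P_{k-j}|\le(C/h)^jZ\quad(j\ge1),\qquad|P_{k+1}|+h|\Delta P_{k+1}|\le ChZ.\tag{10}$$
With (8), this yields
$$G=\gamma_k(P+E),\qquad|E|+h|\Delta E|\le CZ/h.\tag{11}$$
Identity (3) gives
$$|\Delta P(x)-\Delta P(x-1)|\le CZ(x)/h^2.\tag{12}$$
Hence at any local extremum in $J$ of $P$ or of $G$, regarded as functions on the integers,
$$|\Delta P|\le CZ/h^2,\qquad Z=(1+o(1))|P|.\tag{13}$$

*Step 3: $G$ has only real zeros.* Let $y_1<\dots<y_k$ be the zeros of $P$. For $1\le i<k$ let $x_i$ maximize $|P|$ over the integers in $(y_i,y_{i+1})$. Then (13) holds at $x_i$. Let $x_0,x_k$ be the endpoints of $J$. There $P(x+1)/P(x)=\prod(1+1/(x-y_i))=1+O(1/h)$, so $Z\le C|P|$.

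By (11), $G(x_i)$ has sign $(-1)^i$ for $0\le i\le k$. Thus $G$ has a zero in each $(x_{i-1},x_i)$. If $t=k+1$, its remaining zero lies to the right of $J$, because $G(x_k)>0$ and $G(x)\to-\infty$.

So $\{G<0\}$ consists of bounded intervals inside $J$, which we call wells, and for odd $t$ a half-line on which $G$ decreases. On the half-line only $S$ can be used. On a well $\log|G|$ is strictly concave, so a well contains at most two used depths, and they are adjacent. This settles $k=2$.

If $v\ge3$ and $t$ is odd, (2) gives $|\varphi_q|\le(C/h)^q$ on $J$ by induction. Hence $|G|\le\gamma_tm_t(C/h)^t$ on $J$, whereas
$$G(S)=\sum(-1)^q\gamma_q\binom Sq\le-\tfrac12\gamma_tm_t(v-1)^{-t}.$$
So only $S$ is used. It remains to treat even $k\ge4$.

*Step 4: only the two outer wells matter.* Consider the last $4\times4$ principal submatrix of the Jacobi matrix. Its diagonal entries are $\theta S+O(k)$, and its off-diagonal entries satisfy $a_1,a_2,a_3\asymp S/h$. With the diagonal removed, its eigenvalues are $\pm e_1,\pm e_2$ with $e_1e_2=a_1a_3$, so $e_1,e_2\asymp S/h$. Cauchy interlacing gives
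$$y_2\le\theta S-cS/h,\qquad y_{k-1}\ge\theta S+cS/h.\tag{14}$$
Define
$$H(x)=vkP(x)P(x+1)+\tfrac12((v-1)S-(v-2)x)(\Delta P(x))^2 .$$
On $J$ we have $H\asymp kZ^2$ and $vkP^2\le(1+o(1))H$, with asymptotic equality at $x_1$ and $x_{k-1}$. Multiplying (3) by $\Delta P(x)+\Delta P(x-1)$ gives
$$H(x)-H(x-1)=-\tfrac v2(\theta S-x)(\Delta P(x)+\Delta P(x-1))^2-\tfrac{v-2}2(\Delta P(x-1))^2 .$$
The last term is $O(H(x-1)/S)$, and $J$ has length $o(S)$. So, up to a total factor $1+o(1)$, $H$ decreases as $x$ moves through the integers towards $\theta S$ from either side.

Let $Y=|P(x_1)|$, and let $x'$ be the largest integer below $y_2$. Suppose that $H(x')\ge H(x_1)/2$. Since $P(x')P(x'+1)\le0$, we get $\Delta P(x')\ge cY/h$. Between $x_1$ and $x'$ we have $Z\le CY$. By (12) and (13), $\Delta P$ starts at $O(Y/h^2)$ and changes by $O(Y/h^2)$ per step. Hence at least $ch$ steps have $\Delta P(x)+\Delta P(x-1)\ge cY/h$. By (14), together they lower $H$ by at least $cSY^2/h^2\asymp H(x_1)$.

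Thus in every case $H(x')\le(1-c)H(x_1)$. The same argument applies from $x_{k-1}$ towards $y_{k-1}$. With (11), every integer $x\in[y_2,y_{k-1}]$ therefore satisfies
$$|G(x)|\le(1-c)\max(-G(x_1),-G(x_{k-1})),$$
and is not used. All wells except the first and last lie in $[y_2,y_{k-1}]$. This proves the assertion for even $t$.

*Step 5: $v=2$ and $t=k+1$.* Suppose that a depth $x$ in the last well is used. Then $x>y_{k-1}$. By (11), (13) and (4), $P(x)=-(1+o(1))Z(x)$ and $P_{k-1}(x)=O(Z(x)/h^2)$. Now (2) and (14) give $P_t(x)\ge chZ(x)$. For odd $q<t$ we have $\gamma_q\le C\gamma_t$ by Step 1. So (10) yields
$$G(x)-G(S-x)=2\sum_{q\text{ odd}}\gamma_qP_q(x)>0,$$
contrary to Lemma 2. Only the first well and $S$ remain. ∎

The remaining proofs concern full profiles. They need the following bound.

**Lemma 3.** *Let $S=K$. If $v=2$, assume that $\tau_0K\le t\le3K/4$ for a fixed $\tau_0>0$ and that $K$ is large. Then $\lambda_q\le CK/q$. If $v=2$, the sum $p_{\rm ev}$ of the $p_q$ over even $2\le q\le t$ is at least $cp$. The constants may depend on $\tau_0$.*

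*Proof.* For $v\ge3$ use (6). Let $v=2$. An odd $q\ge\tau_0K/2$ has $p_q\le Cp_{q-1}$, and a smaller odd $q$ has $p_q\le p_{q+1}$. So $p_{\rm ev}\ge cp$.

For even $q$ we have $1-\psi_q\le2(1-w_K)$. Lemma 2 gives $\sum p_q\lambda_q\le p$, so $1-w_K\ge p_{\rm ev}/(2p)\ge c$. Finally, (7) gives $1-\varphi_q(d)\ge cq/K$ for $1\le d<K$. ∎

### Proof of Theorem 1(b)

Constants may now depend on $\tau$. We write $a\lesssim b$ if $a\le K^Cb$ for large $K$. A quantity is *negligible* if it is $O(K^{-j})$ for every $j$.

Put $n=K-1$, $L_q=P_q^n$, $L=L_t$, $M_q=m_q^n$ and $\eta=L(1)/L(0)=1-t/(\theta n)$. By assumption $K\eta^2\to\infty$. Let $y_1<\dots<y_t$ be the zeros of $L$, and let $z$ be the largest integer below $y_1$. Then $z/n\to\delta(\tau)<\theta$. Put
$$A=(M_t/\pi_z^n)^{1/2},\qquad u_x=(\pi_x^n/M_t)^{1/2}L(x).$$
Then $\sum u_x^2=1$, and (3) becomes
$$b_xu_{x+1}+b_{x-1}u_{x-1}=e_xu_x,\tag{15}$$
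where $b_x=\sqrt{(v-1)(n-x)(x+1)}$ and $e_x=(v-1)n\eta-(v-2)x$.

*Step 1: the interval $(y_1,y_2)$ is long.* For $x\le cK\eta^2$ we have $e_x\ge b_x+b_{x-1}$, so $u$ is nondecreasing there. Hence $z\ge cK\eta^2\to\infty$.

We claim that $(y_1,y_2)$ contains $\ell\ge cz^{1/3}$ integers. We may assume $\ell\le z^{1/3}$. For an interval $I$ of integers, let $T_I$ be the tridiagonal matrix on $I$ with diagonal $e_x$ and off-diagonal $-b_x$.

If $I$ consists of the integers in $(y_1,y_2)$, then $u<0$ on $I$ and $u\ge0$ at its two neighbours. So $u^\top T_Iu\le0$, which implies
$$\min_I e_x\le2\max_I b_x\cos\frac{\pi}{\ell+1}.$$
If $I=[z-3\ell,z-1]$, then $u>0$ and $T_Iu\ge0$. So $T_I$ is positive semidefinite by the Perron–Frobenius theorem, which implies
$$\max_I e_x\ge2\min_I b_x\cos\frac{\pi}{3\ell+1}.$$
On both intervals $e_x=e_z+O(\ell)$ and $b_x=b_z(1+O(\ell/z))$, and $b_z\ge cz$. Subtraction gives $c/\ell^2\le C\ell/z$, as claimed.

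*Step 2: the size of $L$ near $y_1$.* The polynomial $L$ is orthogonal to $L(x)/(x-y_1)$. Therefore
$$\sum_{x>y_1}\frac{u_x^2}{x-y_1}=\sum_{x\le z}\frac{u_x^2}{y_1-x}.$$
The factorization of $L$ gives $L(z)/(y_1-z)\le L(z-1)$. So the right side is $\lesssim\sum_{x\le z}u_x^2$, and consequently $\sum_{x\le z}u_x^2\gtrsim1$.

Next, with $\bar x=\theta n-(2\theta-1)t$,
$$b_x^2(u_x^2+u_{x+1}^2)-\tfrac12(e_x+e_{x+1})b_xu_xu_{x+1}=\frac{v^2}2\sum_{j\le x}(\bar x-j)u_j^2 .$$
Indeed, by (15) the increment of the left side from $x-1$ to $x$ is $(b_x^2-b_{x-1}^2+\frac{v-2}2e_x)u_x^2=\frac{v^2}2(\bar x-x)u_x^2$, and $b_{-1}=0$. Since $\bar x-z\ge cK$, we obtain $u_z^2+u_{z+1}^2\gtrsim1$. Using $L(z)\le L(z-1)$ and (15) at $z$ and $z+1$, we conclude that
$$L(z-1)\gtrsim A,\qquad\max(-L(z+1),-L(z+2))\gtrsim A.\tag{16}$$
Bernoulli's inequality gives $L(z-1)/M_t=\prod(1-(z-1)/y_i)\le\eta^{z-1}$. If $\eta\le K^{-1/4}$, this is negligible because $z\to\infty$. Otherwise it is negligible because $z\ge c\sqrt K$ and $\eta\le1-c$. Thus
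$$A/M_t\text{ is negligible}.\tag{17}$$

*Step 3: a partition of $\{0,\dots,n\}$.* Put $j=\lfloor z^{1/4}\rfloor$. Call $[0,z-1]$ the left tail and $[z,z+j]$ the left edge. By Step 1, $z+j+2<y_2$. On the left edge $\pi_{x+1}^n/\pi_x^n\ge\max(1+c,cK/z)$. Considering $z\le\sqrt K$ and $z>\sqrt K$ separately, we see that $\pi_z^n/\pi_{z+j}^n$ is negligible.

For $v=2$, the right edge and right tail are the images of these sets under $x\mapsto n-x$.

For $v\ge3$ there is no right edge. Write $\theta=\sin^2\alpha$ and $\tau=\sin^2\beta$, with $\pi/4<\alpha<\pi/2$ and $0<\beta\le\alpha$. Then $\delta(\tau)=\sin^2(\alpha-\beta)$. Put $\delta_+=\sin^2\min(\alpha+\beta,\pi/2)$. We have $\pi_x^n=e^{-nI(x/n)+o(n)}$, where $I(y)=y\log\frac y\theta+(1-y)\log\frac{1-y}{1-\theta}$. For $\beta<\pi/2-\alpha$,
$$\frac{d}{d\beta}I(\sin^2(\alpha\pm\beta))=4\int_0^\beta\frac{\sin(2\alpha\pm2\beta)}{\sin(2\alpha\pm2y)}\,dy .$$
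The integrand is larger for the minus sign, since
$$\sin(2\alpha-2\beta)\sin(2\alpha+2y)-\sin(2\alpha+2\beta)\sin(2\alpha-2y)=-\sin4\alpha\,\sin(2\beta-2y)>0.$$
For larger $\beta$, $\delta_+$ stays at $1$ and $I(\delta(\tau))$ increases. Hence always $I(\delta_+)<I(\delta(\tau))$. Choose $\zeta>0$ with $I(\min(\delta_++\zeta,1))<I(\delta(\tau))$. The right tail is the possibly empty set $x>(\delta_++\zeta)n$.

The remaining points form the interior. Since $\pi^n$ is unimodal, $\pi_z^n/\pi_x^n$ is uniformly negligible there. By (1), $|L_q(x)|\le(M_q/\pi_x^n)^{1/2}$. So $|L|\lesssim A$ on the edges, and $L/A$ is negligible in the interior. Moreover,
$$|L_q(x)|\lesssim(M_q/M_t)^{1/2}\max(A,|L(x)|)\qquad(0\le q\le t,\ 0\le x\le n).\tag{18}$$
Only the tails need an argument. In the left tail $L_q/L$ is at most its value at $z-1$, and (16) applies. For $v=2$ the right tail is symmetric. For $v\ge3$, every point of the right tail exceeds all row sums of the Jacobi matrix of order $t+1$, which are at most $\delta_+n+o(n)$. Such a point lies beyond $y_t$, and (2) shows by induction that $(-1)^qL_q(x)/\sqrt{M_q}$ is positive and nondecreasing in $q\le t$.

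We say that a depth $d$ belongs to one of these zones if $d-1$ does.

*Step 4: a comparison function.* Put $\omega=0$, except when $v=2$ and $t$ is odd, in which case put $\omega=1-2p_{\rm ev}/p=(M_t+1)/p$. By Lemma 3, $1-\omega\ge c$. Define
$$\psi_q^0=\omega(-1)^q,\qquad\lambda_q^0=\frac1{1-\psi_q^0},\qquad F=\sum_{q=1}^t\lambda_q^0P_q,\qquad\Phi(d)=L(d-1)-\omega L(d).$$
The choice of $\omega$ gives $\omega F(K)=0$. By (5), and by symmetry when $\omega>0$,
$$(1-\omega^2)F+1+\omega=\Phi.$$
We need four properties of $\Phi$.

(i) *$\Phi$ has only real zeros, and the left edge lies before the second one.* This is clear for $\omega=0$. For $\omega>0$, (3) and (4) give $\Phi(y_i)=L(y_i-1)=(n-t+1)L_{t-1}(y_i)/y_i$, which has sign $(-1)^{i-1}$. So there is one zero in each $(y_i,y_{i+1})$ and one beyond $y_t$.

(ii) *On the edges $|\Phi|\lesssim A$, in the interior $\Phi/A$ is negligible, and $-\Phi\gtrsim A$ somewhere in the left edge.* The first two statements follow from Step 3. For the third, let $x$ minimize $L$ over the integers in $(y_1,y_2)$. By (16) it lies in the left edge, and $\Phi(x+1)\le(1-\omega)L(x)$.

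(iii) *If $v\ge3$ and $t$ is odd, then $0>\Phi(d)\ge\Phi(K)=-M_t(v-1)^{-t}$ in the right tail, and there $|\Phi(d)|\le(1-1/n)|\Phi(K)|$ for $d<K$.* This follows from the factorization of $L$.

(iv) *At all other tail depths $\Phi(d)\gtrsim|L(d-1)|$, except at $d=K$ when $\omega>0$, where $\Phi(K)=1+\omega$.* This is clear for $\omega=0$. In the left tail it follows from $L(d)\le L(d-1)$. For $\omega>0$ and $1\le x\le z$, log-concavity of $L$ on $[0,y_1)$ gives
$$\Phi(K-x)=\omega L(x-1)-L(x)\ge(\omega-\eta)L(x-1).\tag{19}$$
Comparison with a geometric series gives $p+1=M_t+2\sum_{q<t}M_q\le M_tK/(K-2t)$. So $\omega\ge1-2t/K$ and $\omega-\eta\ge2t/(nK)$, which proves (iv).

*Step 5: $G$ is close to $F$.* We have $\lambda_q-\lambda_q^0=\lambda_q\lambda_q^0(\psi_q-\psi_q^0)$ and $G(K)\ge-\mu$. Therefore
$$\sum p_q\frac{(\lambda_q-\lambda_q^0)^2}{\lambda_q\lambda_q^0}=\sum p_q(\lambda_q-\lambda_q^0)(\psi_q-\psi_q^0)=-\mu-\omega G(K)-\sum w_dF(d)\le-\min_{1\le d\le K}F(d).$$
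By (ii)–(iv) and (17), the right side divided by $M_t$ is negligible. By Lemma 3, so is $\sum p_q(\lambda_q-\lambda_q^0)^2/M_t$.

Put $\tilde G=(1-\omega^2)G+1+\omega$, which has the same minimizers as $G$. From (5), (18) and $M_{q-1},M_q\le p_q$ we obtain
$$|\tilde G(d)-\Phi(d)|\le\nu\max(A,|L(d-1)|)\qquad(1\le d\le K)\tag{20}$$
with $\nu$ negligible.

*Step 6: the minimizers.* By (ii) and (20), $-\min\tilde G\gtrsim A$. This excludes the interior and the depths with $\Phi(d)\gtrsim|L(d-1)|$ in (iv). Every used depth $d<K$ therefore has $-\Phi(d)\gtrsim A$. In the situation of (iii), such a depth in the right tail would have $\tilde G(K)<\tilde G(d)$. So all used depths lie in the edges, apart from $K$ when $t$ is odd.

Suppose that $d$ and $d'\ge d+2$ in the left edge are both used. By (i), $(\log|\Phi|)''\le-K^{-2}$ on $[d,d']$. Hence
$$|\Phi(d+1)|\ge e^{1/(2K^2)}\min(|\Phi(d)|,|\Phi(d')|).$$
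By (20), $\tilde G(d+1)<\tilde G(d)$, a contradiction. For $v=2$ and even $t$ the same argument applies to the right edge.

Finally let $\omega>0$, and suppose that $K-x$ is used, where $z\le x\le z+j$. Since $\Phi(K-x)<0$, (19) gives $x>z$. Then $L(x)\le0$, and hence $L(x-1)<0$. It follows that
$$\Phi(K-x)-\Phi(x)=-(1-\omega)(L(x-1)+L(x))\ge(1-\omega)|\Phi(K-x)|\gtrsim A .$$
By (20), $\tilde G(x)<\tilde G(K-x)$, again a contradiction. As the left edge lies at $(\delta(\tau)+o(1))K$, the proof is complete. ∎

### Proof of Theorem 2

If no $\epsilon$ works, there are counterexamples with $t/S\to0$, contrary to Theorem 1(a). If no $\kappa$ works, there are counterexamples with $S=K$ and $(\theta K-t)/\sqrt K\to\infty$. Along a subsequence $t/K$ converges, and Theorem 1(a) or 1(b) gives a contradiction. ∎

Theorems 3 and 4 rest on two further lemmas.

**Lemma 4.** *Let $\theta n<q\le n$ and $\eta=q/(\theta n)-1$. For integers $0\le x\le n\eta^2/4$,*
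$$\frac\eta{2-\eta}\le-\frac{\varphi_q^n(x+1)}{\varphi_q^n(x)}\le\eta .$$

*Proof.* Call the middle term $\rho_x$. Then $\rho_0=\eta\le1/(v-1)$, and (3) gives
$$(v-1)(n-x)\rho_x=(v-1)n\eta+(v-2)x-x/\rho_{x-1}.$$
The upper bound passes from $x-1$ to $x$ because $1/\eta\ge v-2+(v-1)\eta$. The lower bound $\rho=\eta/(2-\eta)$ passes from $x-1$ to $x$ because $(n-x)\rho+x/\rho\le n\eta$ for $x\le n\eta^2/4$. ∎

For $S=K$ put $g=G/v^K$, $\bar\mu=\mu/v^K$, and
$$T=\sum_{q>t}\pi_q,\quad a(d)=\sum_{q>t}\pi_q|\varphi_q(d)|,\quad B=3\pi_0+\sum_{q>t}\pi_q|\psi_q|,\quad Q=\sum_{q=1}^t\pi_q\lambda_q\psi_q^2 .$$
For $d\ge1$, (1) and (5) give
$$\ell(d):=\sum_{q=0}^t\pi_q\varphi_q(d)=-\sum_{q>t}\pi_q\varphi_q(d)=v^{-K}P_t^{K-1}(d-1).$$

**Lemma 5.** *We have $\bar\mu+Q=\pi_0-\sum w_d\ell(d)\le B-2\pi_0$. For $d\ge1$,*
$$|g(d)+\bar\mu-w_d/m_d-\ell(d)|\le2B,\tag{21}$$
$$\pi_0+\sum_{q>t}\pi_q\big(\varphi_q(d)-\psi_q(1-\varphi_q(d))\big)\le\frac{w_d}{m_d}\le B+2a(d).\tag{22}$$
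*If $|t-\theta K|\le K/8$ and $K$ is large, then also*
$$|g(d)+\pi_0-\ell(d)|\le C\big((Q+e^{-cK})/m_d\big)^{1/2}.\tag{23}$$

*Proof.* We have $-\bar\mu=\sum w_dg(d)=\sum_{q=1}^t\pi_q\psi_q+Q$. Hence
$$\bar\mu+Q=\pi_0-\sum w_d\ell(d)=\pi_0+\sum_{q>t}\pi_q\psi_q,$$
which gives the first assertion. By (1), $\sum_{q=0}^K\pi_q\varphi_q(d)\psi_q=w_d/m_d$. Inserting $\lambda_q=1+\psi_q+\lambda_q\psi_q^2$ in $g$, we get
$$g(d)=\frac{w_d}{m_d}-2\pi_0-\sum_{q>t}\pi_q\varphi_q(d)(1+\psi_q)+R(d),\qquad|R(d)|\le Q .$$
This gives (21). It also gives (22), since $g(d)\ge-\bar\mu$ with equality if $w_d>0$.

By Cauchy–Schwarz and (1), the square of the left side of (23) is at most $m_d^{-1}\sum_{q=1}^t\pi_q\lambda_q^2\psi_q^2$. By Lemma 3, $\lambda_q\le C$ for $q\ge K/4$. The other $q$ have $\lambda_q\le CK$ and total $\pi$-mass at most $e^{-cK}$. ∎

### Proof of Theorem 3

Put $\eta=(t+1)/(\theta K)-1$ and $r=K\eta^2/4$. Taking $\epsilon$ small and $\kappa$ large makes $\eta$ as small and $r$ as large as needed. The constants $c,C$ do not depend on these choices. Chernoff's bound and Stirling's formula give $e^{-Cr}\le T\le e^{-cr}$.

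*Step 1: the function $a$.* Apply Lemma 4 to every $q>t$. For $0\le d\le r$ it gives $\eta a(d)/2\le a(d+1)\le a(d)$, and also $\ell(d)=(-1)^{d-1}a(d)$ if $d\ge1$. Apply it next with $n=K-1$ and $q=t$. Since $t/K\le t/(K-1)\le(t+1)/K$, we get
$$a(d+1)\le\eta\,a(d)\qquad(1\le d\le r/2).\tag{24}$$
Put $b(d)=m_da(d)$ and $U(d)=m_da(d)^2$. By (1), $U(d)\le1$ for all $d$. For $d+1\le r/8$,
$$\frac{b(d+1)}{b(d)}\ge\frac1\eta,\qquad\frac{U(d+1)}{U(d)}\ge\frac r{2(d+1)}\ge4.\tag{25}$$
Let $d_1$ be the first $d$ with $b(d)\ge1/16$. Since $b(0)=T$,
$$1\le d_1\le1+Cr/\log(1/\eta),\qquad d_0\in\{d_1,d_1+1\}.\tag{26}$$
In particular, $d_1/r$ is as small as needed.

Put $d'=d$ for $v\ge3$ and $d'=\min(d,K-d)$ for $v=2$. Then $a(d)=a(d')$ and $m_d=m_{d'}$. Unimodality of $m_d$, the bound $\binom Kd\ge(K/d)^d$, and $m_K\ge2^K$ for $v\ge3$ give the first of the inequalities
$$a(d)\le m_d^{-1/2}\le\eta^{r/8}\quad(d'>r/8),\qquad a(d)\ge T(\eta/2)^d\ge\eta^{r/16}\quad(d\le r/20).\tag{27}$$
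For small $\eta$, the number $\eta^{r/16}$ exceeds both $\pi_0$ and the term $e^{-cK}$ in (23).

*Step 2: a bound on $B$.* We have $B\le3\pi_0+\sum w_da(d)$. If $d'\ge d_1$, then $a(d)\le a(d_1)$. If $d'<d_1$, then (22) gives $w_da(d)\le Bb(d')+2U(d')$. By (25), $\sum_{d<d_1}b(d)\le1/8$, and each value of $d'$ occurs at most twice. Hence
$$B\le B/4+CU(d_1-1)+4a(d_1).$$
Since $b(d_1-1)<1/16\le b(d_1)$, it follows that
$$B\le Ca(d_1-1),\qquad Q+e^{-cK}\le CU(d_1).\tag{28}$$

*Step 3: small depths.* For $1\le d\le d_1-2$, (24) and (28) give $|\ell(d)|>2B$. If $\ell(d)<0$, then (21) forces $w_d>0$. If $\ell(d)>0$, it forces $g(d)>-\bar\mu$, so $w_d=0$. Thus exactly the even depths in this range are used. For $v=2$ the same argument applies to $K+1-d$, because $\ell(K+1-d)=(-1)^t\ell(d)$.

*Step 4: the other depths.* For $d_1<d'\le r/8$, (23), (25) and (28) give
$$|g(d)+\pi_0-\ell(d)|\le Ca(d)\sqrt{U(d_1)/U(d')}\le a(d)/2 .$$
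Let $d_2$ be the even member of $\{d_1+1,d_1+2\}$. Then $g(d_2)+\pi_0\le-a(d_2)/2$.

For $d_2<d'\le r/8$, (24) gives $|g(d)+\pi_0|\le\frac32\eta\,a(d_2)$. For $d'>r/8$, (23) and (27) give $|g(d)+\pi_0|\le C\eta^{r/8}$. Both bounds are below $a(d_2)/2$. So every used depth has $d'\le d_2\le d_0+2$. ∎

### Proof of Theorem 4

We may assume that $K$ is large. Fix $\epsilon$ and $\kappa$ valid for both Theorems 2 and 3. Theorem 2 covers $s\le-\kappa\sqrt K$.

*The range $|s|\le\kappa\sqrt K$.* Suppose that $N^*\to\infty$ along a sequence. We may assume that $-s/\sqrt{\theta(1-\theta)K}\to\sigma$. We have $|\ell(d)|\le\ell(1)\asymp K^{-1/2}$, so $Q\to0$ by Lemma 5.

With $n=K-1$, (2) gives $P_j^n(t)/\sqrt{m_j^n}\to He_j(\sigma)/\sqrt{j!}$ for fixed $j$, where $He_j$ is the Hermite polynomial. Some $He_j(\sigma)$ is negative, since $\sum He_j(\sigma)y^j/j!=e^{\sigma y-y^2/2}\to0$ as $y\to\infty$. Fix such a $j$ and put $d=j+1$. By (1), eventually
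$$\sqrt{m_d}\,\ell(d)=\sqrt{(v-1)K/d}\;\ell(1)\,P_j^n(t)/\sqrt{m_j^n}\le-c'$$
for some $c'>0$. By (23), $\bar\mu\ge\frac12c'm_d^{-1/2}$. Also by (23), $|g(e)|\le Cm_e^{-1/2}$ for every $e\ge1$. So every used depth $e$ has $m_e=O(K^d)$. For large $K$ this allows at most $2d+1$ depths, a contradiction.

*The range $\kappa\sqrt K\le s\le\epsilon K$.* Theorem 3 gives $N^*\asymp d_0\asymp d_1$, in the notation of its proof. Here $r\asymp s^2/K$ and $\log(1/\eta)\asymp\log(K/s)$, so (26) is the required upper bound. Conversely, $m_{d_1}T\ge1/16$ implies $d_1\log(evK/d_1)\ge cr$. Since $K/r=4/\eta^2$, this gives $d_1\ge cr/\log(1/\eta)$.

*The range $s\ge\epsilon K$.* Here $s\le K/v$, so we must show that $N^*\ge cK$. For $t=K$, (22) shows that all depths are used. Let $t<K$. By the lower bound in (22), it suffices to prove that
$$\varphi_q(d)\ge|\psi_q|\qquad\text{for all }q>t\text{ and all even }d\le cK.\tag{29}$$
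We have $B\le4T$ and $T\le e^{-cK}$, and (22) gives $w_e\le6Tm_e$. So, for a small $c_1>0$, the depths $e$ with $e'\le c_1K$ have total weight at most $\exp(-c_2K)$.

For $v\ge3$, (6) now gives $|\psi_q|\le e^{-cK}$ for $q>t$. Lemma 4 gives $\varphi_q(d)\ge(\epsilon/2)^d$ for even $d\le\epsilon^2K/4$. This proves (29).

For $v=2$ put $j=K-q<K/2$. If $j=0$, then $\varphi_q(d)=1$ for even $d$. If $j\ge1$, then (7) gives, for a small $c_3\le c_2$ and large $K$,
$$|\psi_q|\le e^{-c_3j}+e^{-c_2K}\le e^{-c_3j/2}.$$
For even $d\le\epsilon^2K/4$, Lemma 4 gives
$$\varphi_q(d)\ge\Big(\frac{K-2j}{K+2j}\Big)^d\ge e^{-Cjd/K}.$$
This proves (29) in the binary case too. ∎
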